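# Energies Approximable by a Graph Cut: Among Small Term-by-Term Constructions, Local Ones Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one graph cut can approximate a family of energies when the graph is assembled term by term and labelings are encoded arbitrarily. Fix a finite label set and a finite set Γ of non-negative real cost functions, applicable to any tuples of $n$ variables. The minimum cut must bound the minimum energy from below, within a given ratio.

We prove that the best constant ratio achievable with $\exp(o(n^{1/3}))$ nodes shared between terms is a number $\alpha(\Gamma)$, computable for rational costs. It is finite exactly when the zero sets of the costs come from a lattice, and it is then attained with a bounded number of nodes per variable and per term. Otherwise, $N$ shared nodes give ratio $\Omega(n^{1/3}/\log N)$.

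In this model, metric location energies have small exact graphs precisely for median metrics. The best ratio for $k$-way cut lies between $3/2-O(k^{-1/2})$ and $88/45$.

## Introduction

Kolmogorov and Zabih [17] characterized the binary energies of order at most three that a graph cut represents when each variable is a node. Charpiat [6] observed that such an answer is tied to one way of coding labels. He allowed a label to depend on any set of nodes, and found representable energies that are not submodular under any ordering of the labels. He left two problems open: to describe the complete family obtained in this way, and to approximate other energies by its members.

Both problems concern size, because a graph with one edge per labeling minimizes every energy. Earlier impossibility results instead restrict the form of the code. Živný, Cohen and Jeavons [24] use one node per variable. Iwamasa [14] uses a separately decoded block of nodes per variable. Kolmogorov [16] proves that roof duality dominates the bisubmodular relaxations of a quadratic energy, which use two binary variables per variable. These results leave open whether nodes standing for tuples of pixels, region counts or parities can help, as extra variables do in linear programming.

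Lower bounds for linear programs [5, 18] do allow arbitrary encodings, but they cannot reveal a weakness of graph cuts that linear programs do not share. The bounds of [10] concern a different class of formulations, uncapacitated flows.

We show that global encodings do not improve the approximation ratio until the graph has $\exp(\Omega(n^{1/3}))$ shared nodes. This holds for every finite set of non-negative real costs, of any order, and needs no complexity assumption. It lists, for every ratio at once, the families that a small graph approximates.

The result concerns graphs that are weighted sums of one graph per term, and ratios certified by the value of the cut. It does not cover sequences of adaptive moves, or weights computed from the whole energy. Some such restriction is necessary, since otherwise one could compute the minimum first and output a single edge.

Section 1 defines the model. Section 2 describes a canonical local construction, following the theory of gadget reductions [2, 22]. Section 3 contains the main contribution, which turns an arbitrary small construction into a local one. Section 4 treats examples.

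## 1. Graphs built term by term

### 1.1. Constructions

Let $X$ be a set of $k\ge2$ labels, and Γ a finite set of functions $f:X^{r_f}\to[0,\infty)$. Let $r$ be their largest arity and $M$ their largest value.

A *term* $\tau=(f,J)$ applies $f$ to a tuple $J$ of distinct variables among $x_1,\dots,x_n$, called its *scope*. We write $f_\tau(x)=f(x_J)$. The energies to minimize are
$$E_\theta=\sum_\tau\theta_\tau f_\tau,\qquad \theta\ge0 .$$

**Definition 1: Construction.** A *construction* consists of a set $V$ of $N$ *shared* nodes, including the source $s$ and the sink $t$, and of a finite directed graph $G_\tau$ and a real constant $c_\tau$ for each term. The graph $G_\tau$ has weights $w_\tau(u,v)\in[0,\infty]$. Its nodes are $V$ and any number of *private* nodes.

A cut $b$ assigns 0 or 1 to every node, with $b_s=1$ and $b_t=0$. With the convention $0\cdot\infty=0$, put
$$C_\tau(b)=c_\tau+\sum_{u,v}w_\tau(u,v)\,b_u(1-b_v),\qquad \operatorname{val}(\theta)=\min_b\sum_\tau\theta_\tau C_\tau(b).$$
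We require $0\le\operatorname{val}(\theta)\le\min E_\theta$ for all θ. The construction has *ratio* $\alpha\ge1$ if also $\min E_\theta\le\alpha\operatorname{val}(\theta)$ for all θ.

No encoding or decoding is prescribed. The graph of a term may touch every shared node, and private nodes are not counted.

### 1.2. Known methods as special cases

| Method | Shared nodes besides $s,t$ | What a node records |
|---|---|---|
| Binary graph cut [17] | $n$ | $x_i=1$ |
| Ishikawa [13] | $(k-1)n$ | $x_i\ge p$ |
| Roof duality [12] | $2n$ | $x_i=0$, or $x_i=1$ |
| Family $\mathcal F_0$ of [6], orderings fixed | $n\log_2k$ | one bit of $x_i$ |

At the other extreme, take a directed path from $s$ to $t$ with one edge per labeling $x$, of weight $f_\tau(x)$ in $G_\tau$. It has $k^n+1$ nodes and ratio 1, for every Γ.

### 1.3. Nodes as functions of the labeling

Every construction implicitly contains an encoding. Write $z_+=\max(z,0)$.

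**Lemma 1: Normal form.** *Without changing the functions $C_\tau$, we may assume $c_\tau=0$. Each node $u$ can then be assigned a function $u:X^n\to[0,1]$, with $s\equiv1$ and $t\equiv0$, such that*
$$\sum_{u,v}w_\tau(u,v)\,\big(u(x)-v(x)\big)_+\le f_\tau(x)\qquad\text{for all }\tau,x.\tag{1}$$

*Proof:* Replace $G_\tau$ by the residual graph of a maximum flow. This lowers every cut by the flow value. That value plus $c_\tau$ equals $\min C_\tau$, which is finite and non-negative by Definition 1. Put this amount on an edge from $s$ to $t$, and drop $c_\tau$.

Consider the cuts on which every $C_\tau$ is finite, and fix $x$. The minimum of $\sum_\tau\theta_\tau(C_\tau(b)-f_\tau(x))$ over these cuts is at most 0 when all $\theta_\tau>0$. By continuity, the same holds for all $\theta\ge0$. The minimax theorem gives a random cut with $\mathbb E\,C_\tau(b)\le f_\tau(x)$ for every τ. Set $u(x)=\Pr[b_u=1]$. Then $(u(x)-v(x))_+\le\Pr[b_u=1,b_v=0]$, which gives (1). □

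## 2. A canonical construction

### 2.1. States, gadgets and interpretations

A *state* on a finite set $Y$ is a monotone map $\beta:2^Y\to\{0,1\}$ with $\beta(\emptyset)=0$ and $\beta(Y)=1$. The states form a lattice $\mathcal S(Y)$ under pointwise operations. A point $y$ defines the state $\delta_y(U)=1_U(y)$.

A state on $X^J$ has a *marginal* on each $J'\subseteq J$, namely $A\mapsto\beta(\{y:y_{J'}\in A\})$. We write $\beta_1,\beta_2,\dots$ for the marginals on single coordinates. States attached to the terms of an energy are *compatible* if any two have the same marginal on their common variables.

A *gadget* for $f$ is a function on $\mathcal S(X^{r_f})$ of the form
$$g_f(\beta)=\sum_{U\not\subseteq U'}\omega(U,U')\,\beta(U)\big(1-\beta(U')\big),\qquad\omega\ge0.$$
It is *valid* if $g_f(\delta_y)\le f(y)$ for all $y$. The weights of a valid gadget are at most $M$, so the valid families $g=(g_f)_{f\in\Gamma}$ form a polytope $\mathcal G$.

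An *interpretation* ρ assigns a distribution on $X$ to each state on $X$. Let $f(\rho\beta)$ be the mean of $f(y)$ when the $y_l$ are drawn independently from the $\rho(\beta_l)$.

**Definition 2: Local ratio.** The number $\alpha(\Gamma)$ is the least $\alpha\ge1$ for which some $g\in\mathcal G$ and some finitely supported random interpretation satisfy
$$\mathbb E_\rho\, f(\rho\beta)\le\alpha\, g_f(\beta)\qquad\text{for all }f\in\Gamma,\ \beta\in\mathcal S(X^{r_f}).\tag{2}$$
If there is none, $\alpha(\Gamma)=\infty$.

The left sides of (2), as vectors indexed by $(f,\beta)$, form a compact convex set. Hence a finite infimum is attained. Carathéodory's theorem bounds the number of interpretations needed. For rational costs, $\alpha(\Gamma)$ is therefore infinite or algebraic, and quantifier elimination over the reals computes it.

**Proposition 1: Canonical construction.** *If $\alpha(\Gamma)<\infty$, there is a construction of ratio $\alpha(\Gamma)$ with $(2^k-2)n+2$ shared nodes and at most $2^{k^r}$ private nodes per term.*

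*Proof:* The shared nodes are $s$, $t$ and the pairs $(i,A)$ with $\emptyset\ne A\subsetneq X$. The graph of $(f,J)$ has one node per set $U\subseteq X^J$. Identify $X^J$ with $s$, the empty set with $t$, and $\{y:y_i\in A\}$ with $(i,A)$. Use the weights of $g_f$, and add an infinite edge $U\to U'$ whenever $U\subseteq U'$.

The finite cuts of this graph are the states on $X^J$. The states $\delta_{x_J}$ show that $\operatorname{val}(\theta)\le E_\theta(x)$ for every $x$. Conversely, take a minimum cut, draw ρ, and label each variable independently from its state. By (2), the expected energy is at most $\alpha(\Gamma)\operatorname{val}(\theta)$. □

### 2.2. Energies that defeat all gadgets

For a distribution π on pairs $(f,\beta)$, put
$$\operatorname{lab}(\pi)=\min_\rho\mathbb E_\pi f(\rho\beta),\qquad \operatorname{cut}(\pi)=\max_{g\in\mathcal G}\mathbb E_\pi\, g_f(\beta).$$
For an energy whose terms carry states $\beta^\tau$, put $g(\theta,\beta)=\sum_{\tau=(f,J)}\theta_\tau g_f(\beta^\tau)$.

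**Lemma 2: Sampling.** *For every π and $\eta>0$, there is an energy with compatible states, using only pairs in the support of π, such that*
$$\min E_\theta\ge\operatorname{lab}(\pi)-\eta,\qquad\max_{g\in\mathcal G} g(\theta,\beta)\le\operatorname{cut}(\pi)+\eta .$$

*Proof:* Take $q$ variables for each state on $X$, and draw $m=\lceil q^{3/2}\rceil$ independent terms of weight $1/m$. To draw a term, sample $(f,\beta)$ from π, then choose its $l$-th variable uniformly and independently among those of state $\beta_l$.

A labeling defines an interpretation, through the empirical distribution of its labels on each group of $q$ variables. Its expected energy is thus at least $\operatorname{lab}(\pi)$. There are $e^{O(q)}$ labelings, so Hoeffding's inequality gives $\min E_\theta\ge\operatorname{lab}(\pi)-o(1)$ with high probability as $q\to\infty$. The frequencies of the pairs converge to π and $\mathcal G$ is bounded, so also $\max_g g(\theta,\beta)\le\operatorname{cut}(\pi)+o(1)$.

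Delete each term that repeats a variable or shares two variables with another term. The expected number deleted is $O(m/q+m^2/q^2)=o(m)$, so both estimates survive. The remaining states are compatible. □

**Proposition 2: Obstruction.** *If $1\le\alpha<\alpha(\Gamma)$, some energy with compatible states satisfies $\min E_\theta>\alpha\max_{g\in\mathcal G}g(\theta,\beta)$.*

*Proof:* The compact convex set of left sides of (2) is disjoint from the closed convex set of vectors dominated by some $\alpha g$. Separate the two strictly. The second set is downward closed, so the separating functional is non-negative and can be normalized to a distribution π. Then $\operatorname{lab}(\pi)>\alpha\operatorname{cut}(\pi)$, and Lemma 2 applies. □

### 2.3. When the ratio is finite

Let $Z_f$ be the zero set of $f$. Call Γ a *lattice family* if there are a finite lattice Λ and maps $\varphi:X\to\Lambda$, $I:\Lambda\to X$ such that, for every $f$, the map $I$ sends the sublattice of $\Lambda^{r_f}$ generated by $\varphi(Z_f)$ into $Z_f$. Both maps act coordinatewise.

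This is the condition by which Carvalho, Dalmau and Krokhin [4] characterize caterpillar duality. Lattice operations are also known to give constant-factor rounding of linear programs [19].

**Proposition 3: Lattice criterion.** *The number $\alpha(\Gamma)$ is finite if and only if Γ is a lattice family. If it is not, some energy with compatible states has $\min E_\theta>0$ and $g(\theta,\beta)=0$ for all $g\in\mathcal G$.*

*Proof:* Say that β is *carried by* $Z_f$ if $\beta(U)=\beta(U\cap Z_f)$ for all $U$.

Let Γ be a lattice family. Give a small positive weight to each edge $(U,U\cap Z_f)$ with $U\not\subseteq Z_f$. This gadget is valid, and it is positive on every state not carried by $Z_f$. Interpret a state γ on $X$ as $I(\hat\gamma)$, where
$$\hat\gamma=\bigvee_{A:\,\gamma(A)=1}\ \bigwedge_{p\in A}\varphi(p).$$
If β is carried by $Z_f$, then
$$(\hat\beta_1,\dots,\hat\beta_{r_f})=\bigvee_{U\subseteq Z_f:\,\beta(U)=1}\ \bigwedge_{y\in U}\varphi(y).$$
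In coordinate $l$, one inequality follows by taking $A$ to be the projection of $U$, and the other by taking $U=\{y\in Z_f:y_l\in A\}$. Hence $f(\rho\beta)=0$ for these states, and (2) holds for large α.

Now suppose Γ is not a lattice family. Then some $Z_f$ is nonempty. Let π be uniform on the pairs with β carried by $Z_f$. Every valid gadget vanishes on these pairs, since its edges of positive weight satisfy $U\cap Z_f\subseteq U'$.

Suppose $\operatorname{lab}(\pi)=0$, attained by ρ, and choose $I(\gamma)$ in the support of $\rho(\gamma)$. The states carried by $Z_f$ form a sublattice containing $\delta_y$ for all $y\in Z_f$, and marginals commute with lattice operations. So $\Lambda=\mathcal S(X)$, $\varphi(p)=\delta_p$ and $I$ make Γ a lattice family, a contradiction. Thus $\operatorname{lab}(\pi)>0$. This rules out (2), and Lemma 2 supplies the energy. □

## 3. Making any small construction local

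Let $\sigma\theta$ denote the weights obtained by renaming the variables through a permutation σ of $\{1,\dots,n\}$. The idea of placing an instance at random among many variables comes from [5].

**Proposition 4: Localization.** *There is a constant $B$, depending only on Γ, with the following property. For every construction on $n$ variables with $N$ shared nodes and every $m\ge1$, there is $g\in\mathcal G$ such that*
$$\mathbb E_\sigma\operatorname{val}(\sigma\theta)\le g(\theta,\beta)+B\,\|\theta\|_1\,(m/n)^{1/3}\ln N$$
*for every θ with at most $m$ non-zero weights and all compatible states β on these terms. Here σ is uniform.*

A node is only weakly correlated with most variables. We cannot simply discard these correlations, because heavy or infinite edges amplify any small error. We will instead remove them by a correction whose variation along each edge is proportional to the length of that edge.

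### 3.1. Two lemmas

The first lemma builds a gradient in the sense of Hajłasz [11].

**Lemma 3: Gradient.** *Let $(V,D)$ be a metric space with $N\ge2$ points. There are numbers $K(u,v)\ge0$, with $\sum_vK(u,v)D(u,v)=\ln N$ for each $u$, such that every $F:V\to\mathbb R$ satisfies*
$$|F(u)-F(v)|\le2D(u,v)\big(\nabla F(u)+\nabla F(v)\big),$$
*where $\nabla F(u)=\sum_vK(u,v)\,|F(u)-F(v)|$.*

*Proof:* For $\zeta\ge0$, let $\nu_u^\zeta(v)=e^{-\zeta D(u,v)}/Z_u(\zeta)$, normalized to be a distribution. Put $K(u,u)=0$, and $K(u,v)=\int_0^\infty\nu_u^\zeta(v)\,d\zeta$ for $v\neq u$. Then
$$\sum_vK(u,v)D(u,v)=-\int_0^\infty(\ln Z_u)'(\zeta)\,d\zeta=\ln N.$$
The triangle inequality gives $\nu_v^\zeta\ge e^{-2\zeta D(u,v)}\nu_u^\zeta$. Therefore
$$\mathbb E_{\nu^\zeta_u}|F-F(u)|+\mathbb E_{\nu^\zeta_v}|F-F(v)|\ge e^{-2\zeta D(u,v)}\,|F(u)-F(v)|.$$
Integrate over ζ. □

From now on $x$ is uniform in $X^n$, and implicit constants depend only on Γ. Fix a real orthonormal basis of the functions on $X$ that contains the constant 1. Its elements are bounded by $\sqrt k$.

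A *character* is a product of non-constant basis functions in one or more distinct variables, which form its *support*. A set of at most $2r$ variables supports at most $k^{2r}$ characters, each bounded by $k^r$. The second lemma is a form of the level-one inequality [21].

**Lemma 4: Random characters.** *Let $n\ge4r$ and $N\ge2$. Let χ be a character whose support is not contained in $J$, with $|J\cup\operatorname{supp}\chi|\le2r$. For $h:X^n\to[-1,1]$, conditionally on the restriction of σ to $J$,*
$$\mathbb E_\sigma\langle h,\sigma\chi\rangle^2\le\frac{8k^{2r+1}\ln N}{n}\Big(\mathbb E|h|+\frac1N\Big)^2.$$

*Proof:* Choose a variable of the support outside $J$, and condition on σ on the rest of $J\cup\operatorname{supp}\chi$. Then $\sigma\chi=\chi'\psi(x_i)$, where $\chi'$ and ψ are fixed, $|\chi'|\le k^r$, and $i$ is uniform among at least $n/2$ indices.

For a unit vector $(a_i)$ on these indices, put $Y=\sum_ia_i\psi(x_i)$ and $R=2\sqrt{k\ln N}$. Hoeffding's inequality gives $\Pr[|Y|>R]\le2/N^2$. Since $\mathbb EY^2=1$, the Cauchy–Schwarz inequality gives
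$$\mathbb E|hY|\le R\,\mathbb E|h|+\sqrt2/N\le R\,(\mathbb E|h|+1/N).$$
So the vector $(\langle h,\chi'\psi(x_i)\rangle)_i$ has Euclidean norm at most $k^rR\,(\mathbb E|h|+1/N)$. Square this bound and divide by $n/2$. □

### 3.2. Proof of Proposition 4

Put $\varepsilon=(m/n)^{1/3}\ln N$ and $\kappa=k^{3r}\varepsilon$. We may assume $\varepsilon\le1$ and $n\ge4r$. Otherwise ε is bounded below by a constant, and the bound $\operatorname{val}\le M\|\theta\|_1$ suffices.

Take the normal form of Lemma 1. For any two nodes, shared or private, put
$$d(u,v)=\mathbb E|u-v|,\qquad d_+(u,v)=\mathbb E(u-v)_+ .$$
Both satisfy the triangle inequality. Moreover, using (1) for the second relation,
$$d(u,v)+\mathbb Eu-\mathbb Ev=2d_+(u,v),\qquad\sum_{u,v}w_\tau(u,v)\,d_+(u,v)\le M.\tag{3}$$
In particular, infinite edges have $d_+=0$.

**Step 1: Corrections.** Apply Lemma 3 to the shared nodes, with $D(u,v)=d(u,v)+1/N$ for $u\ne v$. For each character χ and each node $u$, define
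$$F_\chi(u)=\langle u,\chi\rangle,\qquad V_\chi=\{v\in V:\nabla F_\chi(v)\le\varepsilon/4\},$$
$$H_\chi(u)=\min_{v\in V_\chi}\big(F_\chi(v)+\varepsilon\, d(u,v)\big).$$
If $V_\chi$ is empty, set $H_\chi=0$. The function $H_\chi$ is ε-Lipschitz for $d$. By Lemma 3, it is within $\varepsilon/N$ of $F_\chi$ on $V_\chi$.

Fix a shared node $u^*$ nearest to $u$, and put $e_u=d(u,u^*)+1/N$. Call χ *silent at $u$* if $u^*\in V_\chi$ and $|F_\chi(u)-F_\chi(u^*)|\le\varepsilon e_u$. In that case, comparing through $u^*$ gives
$$|F_\chi(u)-H_\chi(u)|\le2\varepsilon e_u.\tag{4}$$

For a set $S$ of at most $2r$ variables, define a function of $x_S$ by
$$p^S_u=(1+3\kappa)\,\mathbb Eu+\sum_{\operatorname{supp}\chi\subseteq S}\big(F_\chi(u)-H_\chi(u)\big)\chi .$$
Since $\mathbb Eu+\sum_\chi F_\chi(u)\chi=\mathbb E[u\mid x_S]$, we have pointwise
$$\begin{aligned}p^S_u-p^S_v&\le\mathbb E[(u-v)_+\mid x_S]+\kappa\, d(u,v)+3\kappa(\mathbb Eu-\mathbb Ev)\\&\le\mathbb E[(u-v)_+\mid x_S]+6\kappa\, d_+(u,v).\end{aligned}\tag{5}$$
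The conditional expectation is at most $k^{2r}d_+(u,v)$. Put $L=k^{2r}+6\kappa=O(1)$.

**Step 2: Gadgets.** For $f\in\Gamma$, draw a uniform scope $S$ and a uniform $\lambda\in(0,1)$. Move each edge $(u,v)$ of $G_{(f,S)}$ with $d_+(u,v)>0$ to the pair of subsets
$$\big(\{p_u^S>\lambda\},\ \{p_v^S>\lambda\}\big)$$
of $X^{r_f}$. Discard it if the first set is contained in the second. Averaging the weights gives a gadget $g'_f$. By (1), (3) and (5),
$$g'_f(\delta_y)\le\mathbb E_S\sum_{u,v} w_{(f,S)}(u,v)\big(p^S_u(y)-p^S_v(y)\big)_+\le f(y)+6\kappa M.$$

Delete the edges cut by some $\delta_y$ with $f(y)=0$. Each has weight at most $6\kappa M$. Divide any remaining weights by $1+6\kappa M/f_{\min}$, where $f_{\min}$ is the least positive value of $f$. The result $g_f$ is valid. There are $O(1)$ edges, of weight $O(1)$ each, so
$$g'_f\le g_f+O(\varepsilon).\tag{6}$$
The family $g$ does not depend on θ or β.

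**Step 3: Most nodes ignore the other terms.** Number the terms of θ by $j\ge1$, with costs $f_j$ and states $\beta^j$. After renaming by σ, term $j$ has scope $S_j$ and graph $G_j$. Add an index 0 with $S_0=\emptyset$, the unique state on a one-point set, and the edgeless graph $G_0$ on $V$.

Consider the pairs $(j,u)$ with $u$ a node of $G_j$. Call such a pair *good* if every character supported in some $S_j\cup S_{j'}$, but not in $S_j$, is silent at $u$.

Condition on the tuple $S_j$, which determines $G_j$, and fix $u$. There are $O(m)$ characters to check, each random as in Lemma 4. For each of them, Lemma 4 and Minkowski's inequality give
$$\big(\mathbb E_\sigma\,\nabla F_\chi(u^*)^2\big)^{1/2}\le O\Big(\sqrt{\tfrac{\ln N}{n}}\Big)\sum_vK(u^*,v)D(u^*,v)=O\Big(\sqrt{\tfrac{\ln^3N}{n}}\Big).$$
Lemma 4 also gives $\mathbb E_\sigma(F_\chi(u)-F_\chi(u^*))^2=O(e_u^2\ln N/n)$. By Markov's inequality, the character fails to be silent with probability $O(\ln^3N/(n\varepsilon^2))=O(\varepsilon/m)$. Hence
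$$\Pr\big[(j,u)\text{ is not good}\mid S_j\big]=O(\varepsilon).\tag{7}$$

**Step 4: A common potential.** For a state β and a real function $h$ on its ground set, put
$$\beta[h]=\max_{U:\,\beta(U)=1}\ \min_{y\in U}h(y).$$
Thus $\beta[h]>\lambda$ if and only if $\beta(\{h>\lambda\})=1$. This functional is monotone and commutes with adding constants. For compatible states on $X^S$ and $X^{S'}$,
$$\beta[h]-\beta'[h']\le\max_x\big(h(x_S)-h'(x_{S'})\big).\tag{8}$$
Indeed, let $c$ be the right side, and let $\bar h$ be the maximum of $h$ over the variables outside $S'$. Then $h\le\bar h\le h'+c$, and compatibility gives $\beta[\bar h]=\beta'[\bar h]$.

Define $P(j,u)=\beta^j[p_u^{S_j}]$. Define a directed distance between pairs by
$$\ell\big((j,u),(j',v)\big)=\begin{cases}L\,d_+(u,v)&\text{if }j=j',\\ L\min_{o\in V}\big(d_+(u,o)+d_+(o,v)\big)+4\kappa/N&\text{if }j\ne j'.\end{cases}$$
It inherits the triangle inequality from $d_+$. We claim that any two good pairs satisfy
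$$P(j,u)-P(j',v)\le\ell\big((j,u),(j',v)\big).\tag{9}$$

For $j=j'$, this follows from (5). For $j\ne j'$, put $S=S_j\cup S_{j'}$. By (4),
$$|p^S_u-p_u^{S_j}|\le2\kappa e_u,\qquad|p^S_v-p_v^{S_{j'}}|\le2\kappa e_v.$$
For every shared node $o$ we have $e_u+e_v\le d(u,o)+d(o,v)+2/N$. The first line of (5), followed by (3), gives
$$\begin{aligned}p_u^{S_j}-p_v^{S_{j'}}&\le k^{2r}d_+(u,v)+3\kappa\big(d(u,o)+d(o,v)+\mathbb Eu-\mathbb Ev\big)+4\kappa/N\\&\le L\big(d_+(u,o)+d_+(o,v)\big)+4\kappa/N.\end{aligned}$$
Now (8) proves (9).

Extend $P$ from the good pairs to all pairs by McShane's formula,
$$Q(a)=\min_{a'\text{ good}}\big(P(a')+\ell(a,a')\big),$$
with $Q=0$ if no pair is good. Then $Q=P$ on good pairs, and $Q(a)-Q(a')\le\ell(a,a')$ everywhere.

**Step 5: The cut.** Draw λ uniformly in $(0,1)$, independently of σ. In $G_j$, set $b_u=1$ exactly when $Q(j,u)>\lambda$.

With probability $1-O(\varepsilon)$, the pairs $(0,s)$ and $(0,t)$ are good, and λ is more than $4\kappa/N$ away from each of the $N$ numbers $Q(0,u)$. Suppose this happens. For shared $u$ we have $|Q(j,u)-Q(0,u)|\le4\kappa/N$, so all graphs agree on $b_u$. Also $Q(0,s)=1+3\kappa$ and $Q(0,t)=0$. Thus $b$ is a cut of the whole graph. When this event fails, we use $\operatorname{val}(\sigma\theta)\le M\|\theta\|_1$.

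It remains to bound the expected weight cut in $G_j$.

- An edge with $d_+=0$ is never cut. This covers all infinite edges.
- The other edges with two good endpoints contribute at most $g'_{f_j}(\beta^j)$ in total, by Step 2, since $S_j$ is uniform.
- Given σ, an edge is cut with probability at most $L\,d_+(u,v)$. By (7) and (3), edges with an endpoint that is not good contribute $O(\varepsilon)LM$.

Summing with the weights θ and using (6) proves the proposition. □

### 3.3. The classification

**Theorem: Ratios achievable by a graph cut.** *Let Γ be a finite set of non-negative real cost functions on a finite label set, and consider constructions in the sense of Definition 1.*

*(a) If Γ is a lattice family, the canonical construction attains the finite ratio $\alpha(\Gamma)$ with $O(n)$ shared nodes. For each $1\le\alpha<\alpha(\Gamma)$ there is $c>0$ such that, for all large $n$, every construction of ratio α has $N\ge\exp(cn^{1/3})$.*

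*(b) Otherwise there is $c>0$ such that, for all large $n$, every construction of ratio α satisfies $\alpha\ln N\ge cn^{1/3}$.*

*Proof:* The upper bound follows from Propositions 1 and 3. For the lower bounds, take the energy of Proposition 2 in case (a), and that of Proposition 3 in case (b). It does not depend on $n$. Regard it as an energy on $n$ variables, with $m$ terms. Renaming variables preserves its minimum, so Proposition 4 gives
$$\min E_\theta-\alpha\max_{g\in\mathcal G}g(\theta,\beta)\le\alpha B\,\|\theta\|_1(m/n)^{1/3}\ln N.$$
The left side is a positive constant, which in case (b) is independent of α. □

**Corollary 1: Images.** *Suppose $r\le2$ and Γ contains a pairwise cost that vanishes exactly on the diagonal. Restrict the terms to single pixels and to pairs of 8-neighbors in an $h\times h$ image. Then both lower bounds hold with $n=\lfloor h/2\rfloor$.*

*Proof:* Use a square of side $2n$, with coordinates chosen so that it contains $(a+b,b-a)$ and $(a+b+1,b-a)$ for all $1\le a,b\le n$. Let region $a$ consist of its pixels $(i,j)$ with $i-j=2a$ or $i+j=2a+1$. The $n$ regions are disjoint, by parity. The two points above are neighbors in regions $a$ and $b$, so the regions are connected and pairwise adjacent.

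Represent each term on $n$ variables by a term on pixels of the corresponding regions. To its graph, add copies of the normal-form graphs of all diagonal costs inside the regions, with their positive weights made infinite. This is the limit in which those costs receive infinite weight, forcing each region to be constant. It yields a construction on $n$ variables with the same ratio and the same shared nodes. □

## 4. Examples: edges, metrics and multiway cuts

### 4.1. Enforcing edges

Charpiat [6] seeks interactions that force a change of label without fixing its direction. Suppose a cost vanishes at $(p,p')$ and $(p',p)$ but nowhere on the diagonal. In any lattice, the meet of the codes of these two pairs is diagonal. So part (b) of the theorem applies, and polynomial-size constructions have ratio $\Omega(n^{1/3}/\log n)$. This explains why the edge-enforcing matrices of [6] keep some cheap diagonal entries.

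There is also an additive statement. Let $\mathrm{LP}(\theta)$ be the minimum of $\sum_\tau\theta_\tau\mathbb E_{\mu_\tau}f_\tau$ over distributions $\mu_\tau$ on the labelings of the scopes present in θ, any two agreeing on their common variables. For binary pairwise energies, this is the roof dual bound [12].

**Corollary 2: Sparse energies.** *For every construction and every θ with at most $m$ terms,*
$$\mathbb E_\sigma\operatorname{val}(\sigma\theta)\le\mathrm{LP}(\theta)+B\,\|\theta\|_1(m/n)^{1/3}\ln N.$$

*Proof:* Take optimal $\mu_\tau$ and a uniform $\lambda\in(0,1)$. Set $\beta^\tau(U)=1$ when $\mu_\tau(U)>\lambda$. These states are compatible. They cut a gadget edge $(U,U')$ with probability at most $\mu_\tau(U\setminus U')$. Thus $\mathbb E_\lambda\, g_f(\beta^\tau)\le\mathbb E_{\mu_\tau}f$ for every valid gadget. Average Proposition 4 over λ. □

On randomly numbered binary pairwise energies with $o(n/\log^3n)$ terms, a polynomial-size construction therefore gains only $o(\|\theta\|_1)$ over roof duality on average. For a frustrated triangle of unit weights its average value tends to 0, whereas a linear program with $O(n^3)$ triangle inequalities returns 1.

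### 4.2. Metrics

For a metric Δ on $X$, let $\Gamma_\Delta$ consist of Δ and the data terms $\Delta(\cdot,p)$, $p\in X$. Its energies are the metric location, or 0-extension, problems. It is a lattice family, as any total order on $X$ shows.

For such an energy $E$ and a set $\emptyset\neq A\subsetneq X$, define a binary energy $E^A$. Replace $\Delta(x_i,x_j)$ by $|y_i-y_j|$, and $\Delta(x_i,p)$ by $|y_i-1_A(p)|$. A *packing* is a family of weights $w_A\ge0$ with
$$\sum_Aw_A\,|1_A(p)-1_A(p')|\le\Delta(p,p')\qquad\text{for all }p,p'.$$
A packing defines a construction made of independent binary cuts, with value $\sum_Aw_A\min E^A$.

We will use the usual uncrossing property, which follows from submodularity of cuts. If $A\subseteq A'$, and $y,y'$ minimize $E^A,E^{A'}$, then so do $y\wedge y'$ and $y\vee y'$, respectively.

**Proposition 5: Independent cuts suffice.** *Some packing has ratio $\alpha=\alpha(\Gamma_\Delta)$.*

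*Proof:* Take $g$ and ρ from (2). After drawing ρ, draw $I(\beta)$ from $\rho(\beta)$ independently for each state on $X$. The data terms force $I(\delta_p)=p$.

Define $\alpha w_A$ as the maximum of $\mathbb E\,\Delta(I\beta^+,I\beta^-)$ over states $\beta^+>\beta^-$ that differ only at $A$. Any two states are joined, through their meet, by flipping once each set on which they differ. Hence
$$\mathbb E\,\Delta(I\beta,I\beta')\le\alpha\sum_Aw_A\,|\beta(A)-\beta'(A)|.\tag{10}$$

We check that $w$ is a packing. Let $A$ separate $p$ and $p'$, and let $\beta^\pm$ attain the maximum. For $U\subseteq X^2$, put $U^\circ=\{a:(a,a)\in U\}$. Define
$$\gamma(U)=\begin{cases}\beta^+(U^\circ)&\text{if }(p,p')\in U,\\ \beta^-(U^\circ)&\text{otherwise.}\end{cases}$$
This is a state with marginals $\beta^+$ and $\beta^-$, in some order. So $w_A\le g_\Delta(\gamma)$.

Every edge $(U,U')$ of positive weight in $g_\Delta$ has $U^\circ\subseteq U'^\circ$, because Δ vanishes on the diagonal. If γ cuts such an edge, then necessarily $(p,p')\in U\setminus U'$ and $U^\circ=U'^\circ=A$. Different sets $A$ thus use different edges, all cut by $\delta_{(p,p')}$. Their total weight is at most $\Delta(p,p')$, as required.

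Finally, let $y^A$ be the least minimizer of $E^A$. By uncrossing, $A\mapsto y_i^A$ defines a state for each variable $i$. Apply $I$ to these states. By (10), the expected energy is at most $\alpha\sum_Aw_A\min E^A$. □

A point $z$ lies *between* $p$ and $p'$ if $\Delta(p,z)+\Delta(z,p')=\Delta(p,p')$. A metric is *median* if any three points have exactly one point between each two of them. Examples are trees and the Hamming cube of [6, Table 1(a)].

**Proposition 6: Exact metrics.** *We have $\alpha(\Gamma_\Delta)=1$ if and only if Δ is median.*

*Proof:* Suppose $\alpha=1$. Then (10) forces equality in the packing inequalities. Given three labels, let β be the pointwise majority of their point states. By (10) and the triangle inequality, $I(\beta)$ lies almost surely between each two of them. Any such label agrees with the majority on every $A$ with $w_A>0$, so it is unique.

The converse is essentially due to Chepoi [8]. In a finite median space, call $A$ a halfspace if $A$ and its complement are nonempty and closed under betweenness. We use two standard facts [7, 23]. The metric is a non-negative combination of the cuts defined by halfspaces, and pairwise intersecting halfspaces have a common point.

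Fix a base label. For a halfspace $A$, take $y^A$ to be the greatest minimizer of $E^A$ if $A$ contains that label, and the least otherwise. By uncrossing, $y^A$ increases with $A$. Also $y^{X\setminus A}=1-y^A$. For each $i$, the halfspaces with $y_i^A=1$ therefore intersect pairwise. Let $x_i$ be a common point. Then $1_A(x_i)=y_i^A$ for every halfspace, so $E(x)=\sum_Aw_A\min E^A$. This gives a linear-size construction of ratio 1, and the theorem implies $\alpha(\Gamma_\Delta)=1$. □

The path metric of $K_{2,3}$ is not median, although its location problem is solvable in polynomial time [15]. It is thus a tractable pairwise family for which ratio $1+\eta$, for some fixed $\eta>0$, needs $\exp(\Omega(n^{1/3}))$ shared nodes.

### 4.3. Multiway cuts

The uniform metric gives the $k$-way cut problem. Write $\alpha_k$ for its local ratio. Isolating each label gives $2-2/k$, and improvements for $k=4$ and $k=8$, due to Alon, are reported in [9]. Linear programming achieves less than $1.3$ for every $k$ [20].

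**Proposition 7: Multiway cut.** *We have $3/2-O(k^{-1/2})\le\alpha_k\le88/45$, with an absolute implicit constant. The upper bound needs only $O(k^2)$ independent binary cuts.*

*Proof of the upper bound:* Let $\xi_1,\dots,\xi_k$ be 4-wise independent uniform signs, on a sample space of size $O(k^2)$ [1]. The weights $w_A=2\Pr[\{p:\xi_p=1\}=A]$ form a packing. Solve each binary problem, and write the solution at variable $i$ as a sign $y_i(\xi)$. Represent label $p$ by the function $\xi_p$. The value of the construction is the weighted sum, over terms, of the distances $\mathbb E_\xi|y-y'|$ between their two ends.

For $y$ with values in $[-1,1]$, put $z_p=\mathbb E_\xi[y\,\xi_p]$. Each $z_p$ is 1-Lipschitz in $y$. Any two of these numbers sum to at most $\mathbb E|\xi_1+\xi_2|=1$. Any four sum to at most $\mathbb E|\xi_1+\dots+\xi_4|=3/2$.

We round by a threshold and a random order, as in [3]. Put $\alpha_0=88/45$. Draw $T$ with density $\frac6{11}\alpha_0$ on $(\frac38,\frac58)$ and $\alpha_0$ on $(\frac58,1)$, which has total mass 1. Assign to $y$ the first label in the random order with $z_p>T$, or label 1 if there is none. The function $\xi_p$ receives label $p$.

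Cut the segment from $y$ to $y'$ into pieces on which the numbers $z_p$ and $5/8$ keep a fixed order. Suppose the labels at the two ends of a piece differ. Then for some $i$, the $i$-th largest $z_p$ crosses $T$, and its label precedes those of the $i-1$ larger ones. The latter event has probability $1/i$ and is independent of $T$.

If the largest $z_p$ is at least $5/8$, all others are at most $3/8$. The probability of a change is then at most $\alpha_0$ per unit length. Otherwise at most three exceed $3/8$, and the bound per unit length is
$$\tfrac6{11}\alpha_0\big(1+\tfrac12+\tfrac13\big)=\alpha_0.$$
The construction therefore has ratio $\alpha_0$, and the theorem gives $\alpha_k\le\alpha_0$.

*Proof of the lower bound:* Take independent uniform labels $p_1,\dots,p_n$ and the chain energy
$$E(x)=\sum_{i<n}1[x_i\ne x_{i+1}]+\sum_{i\le n}1[x_i\ne p_i].$$
A block of $h$ consecutive variables costs at least its number of distinct $p_i$, minus one. In expectation this is at least $h-1-h^2/(2k)$. With $h=\lceil\sqrt k\rceil$ and $n$ large, we get $\mathbb E\min E\ge(1-O(k^{-1/2}))\,n$.

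Fix $A$ and put $\pi_A=|A|(k-|A|)/k^2\le1/4$. Split the bits $1_A(p_i)$ greedily into words, each a constant run followed by one opposite bit. The words are independent, with mean length $(1-\pi_A)/\pi_A$.

Label the words from right to left. Give each run its own bit, and give the last variable of each word the label of its right neighbor, if it has one. This costs one per word. By the elementary renewal theorem,
$$\mathbb E\min E^A\le\frac{\pi_A}{1-\pi_A}\,n+o(n)\le\tfrac43\pi_An+o(n).$$
Summing the packing inequalities over pairs of labels gives $\sum_Aw_A\pi_A\le1/2$. So every packing has expected value at most $\frac23n+o(n)$, and Proposition 5 concludes. □

## Discussion

For graphs assembled term by term, the freedom of interpretation introduced in [6] is exhausted by one finite system of inequalities, (2). With $\exp(o(n^{1/3}))$ shared nodes, neither global encodings nor any number of private nodes can lower the ratio it prescribes by a fixed amount. The local constructions it allows can still improve on the classical ones, as multiway cut shows.

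Several questions remain open. The exponent $1/3$ may not be optimal, since the general upper bound is $k^n+1$ nodes. Corollary 1 uses crossing diagonals and does not treat 4-connected grids. The proof of Proposition 4 needs finite costs in the energy, and it does not cover relaxations by arbitrary submodular functions. Finally, Proposition 7 leaves the asymptotic value of $\alpha_k$ undetermined.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

[2] L. Barto, S. Butti, A. Kazda, C. Viola, and S. Živný. The rise of plurimorphisms: algebraic approach to approximation. arXiv:2401.15186.

[3] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. *J. Comput. Syst. Sci.*, 60, 2000.

[4] C. Carvalho, V. Dalmau, and A. Krokhin. Caterpillar duality for constraint satisfaction problems. In *LICS*, 2008.

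[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63, 2016.

[6] G. Charpiat. Exhaustive family of energies minimizable exactly by a graph cut. In *CVPR*, 2011.

[7] I. Chatterji, C. Druţu, and F. Haglund. Kazhdan and Haagerup properties from the median viewpoint. *Adv. Math.*, 225, 2010.

[8] V. Chepoi. A multifacility location problem on median spaces. *Discrete Appl. Math.*, 64, 1996.

[9] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23, 1994.

[10] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119.

[11] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5, 1996.

[12] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Programming*, 28, 1984.

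[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *TPAMI*, 25, 2003.

[14] Y. Iwamasa. On a general framework for network representability in discrete optimization. arXiv:1609.03137.

[15] A. V. Karzanov. A combinatorial algorithm for the minimum (2, r)-metric problem and some generalizations. *Combinatorica*, 18, 1998.

[16] V. Kolmogorov. Generalized roof duality and bisubmodular functions. arXiv:1005.2305.

[17] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *TPAMI*, 26, 2004.

[18] P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

[19] G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*, 2012.

[20] A. Sharma and J. Vondrák. Multiway cut, pairwise realizable distributions, and descending thresholds. In *STOC*, 2014.

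[21] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[22] L. Trevisan, G. B. Sorkin, M. Sudan, and D. P. Williamson. Gadgets, approximation, and linear programming. *SIAM J. Comput.*, 29, 2000.

[23] M. van de Vel. *Theory of Convex Structures*. North-Holland, 1993.

[24] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.*, 157, 2009.
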